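# A barrier to blind spectral unmixing by short-step maximization of non-Gaussianity with many endmembers

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxNG method of Caiafa, Salerno, Proto and Fiumi extracts endmember abundances as local maxima of a non-Gaussianity (NG) measure, and rests on a local separability condition. We show that this condition cannot be upgraded to a guarantee for local search, even on the synthetic model used to test the method: $P$ independent uniform weights on $[0,1]$, divided by their sum and here observed without noise. As $P\to\infty$, a shell of almost Gaussian projections separates nearly every starting direction from all the sources. For fixed $0<\lambda<1$, a uniformly random start is joined to a source by a continuous path that keeps a fraction $\lambda$ of the initial NG with probability $\exp[-(1+o(1))\sqrt{P/12}]$. The upper bound on this probability also holds for negentropy, Wasserstein distances, the usual FastICA indices, and the standard Parzen estimator with at least $P^5$ pixels. Moreover, all but a vanishing fraction of the $2^P$ partial sums of the abundances are strict local maxima of the NG measure. For general symmetric weights with a density of bounded variation, we find the threshold at which the barrier appears and the exact exponent. Long-step iterations and deflation are not covered.

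*Keywords:* Blind source separation; Dependent component analysis; Spectral unmixing; Non-Gaussianity; Local search; Lower bounds

## 0. Introduction

A pixel of a hyperspectral image usually covers several materials, or endmembers. Under the linear mixing model, its spectrum is an average of their spectra, weighted by their fractional abundances. Recovering the abundances without knowing the spectra is a blind source separation problem whose sources add up to one, and so are dependent.

For this reason, Caiafa, Salerno, Proto and Fiumi [1] proposed to replace independent component analysis (ICA) with the MaxNG algorithm [2], which locally maximizes the $L^2$ distance between the density of an output and the Gaussian density. They showed that the derivative of this measure vanishes at a source when the conditional expectations of the other sources are linear. Caiafa [3] later treated other measures and gave second-order conditions. These results do not say whether a search started elsewhere can arrive at a source.

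One might expect it to arrive, especially with many endmembers. For independent sources with nonzero kurtosis, the squared kurtosis has no false local maxima [4]. The correlations caused by the sum-to-one constraint decay as the number of endmembers grows, and ICA has been reported to work better in that case [5].

Several obstacles of other kinds are known. Entropy has false optima for some multimodal independent sources [6], and false optima have been reported for cumulant criteria under pairwise mean independence [7]. In high-dimensional ICA, generic projections have weak contrast [8], and random starts are ineffective when samples are scarce [9,10]. To our knowledge, no lower bound on local search was known for the abundance model of [1].

In this paper we prove such a bound, with unlimited data and with the exact exponent. The mechanism is simple. For uniform weights, a well-spread output with unit coefficient vector $a$ has excess kurtosis close to
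$$\frac4P-\frac65\sum_i a_i^4 .$$
The second term is the one found in ICA. The first comes from dividing by the sum of the weights, which acts as a common random scale, as in models of variance-dependent sources [11,12]. It tends to zero, but no faster than the second. A random direction has $\sum a_i^4\approx3/P$, so its kurtosis is positive, whereas that of the sources is negative. A search must therefore give up almost all of its NG before it can approach a source.

In Section 1, the model is presented; in Section 2, the probability that a source can be reached is determined; in Section 3, other measures and false local maxima are studied; in Section 4, finite samples, the Parzen aperture and annealing are considered; and in Section 5, the scope of the results is discussed. The proofs are in the appendices.

## 1. Normalized abundances: a probabilistic model

### 1.1. Mixtures and sources

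The mixtures are $\mathbf x=\mathbf A\mathbf s$, with no noise and with $\mathbf A$ of full column rank. As in data set A of [1], the sources are
$$s_i=\frac{w_i}{w_1+\dots+w_P},\qquad i=1,\dots,P. \tag{1}$$
We assume throughout that:

**(W)** The weights $w_i$ are independent and nonnegative. Their common density does not depend on $P$, has bounded variation, and is symmetric about its mean.

By *uniform weights* we mean the uniform law on $[0,1]$, which is the choice made in [1]. Exchangeability gives $E[s_j|s_i]=(1-s_i)/(P-1)$ for $j\ne i$, so the separability condition of [1] always holds.

### 1.2. Notation and basic definitions

- We write $w_i/E[w_i]=1+v\xi_i$, where $v>0$ and $\xi_i$ has zero mean and unit variance. By (W), $|v\xi_i|\le1$.

- The characteristic function $\chi$ of $\xi_i$ is real, analytic and not Gaussian. Hence there are an even $k\ge4$ and a number $c\neq0$ such that
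$$\log\chi(u)=-u^2/2+cu^k+O(u^{k+2}). \tag{2}$$
For uniform weights, $v^2=1/3$, $k=4$ and $c=-1/20$.

- $\mathbb S$ is the unit sphere of $\mathcal H=\{a\in\mathbb R^P:\sum a_i=0\}$. The standardized linear outputs are exactly $z_a=a^T\mathbf s/\sigma$ with $a\in\mathbb S$, where $\sigma$ does not depend on $a$. A uniformly random direction for the whitened data is a uniformly random $a\in\mathbb S$. The correlation of $z_a$ with $s_i$ is $a_i\sqrt{P/(P-1)}$.

- We measure how concentrated a direction is by
$$m(a)=P\sum_i a_i^k,\qquad b(a)=\max_i|a_i|\le (m(a)/P)^{1/k}.$$
We put $m_0=3$ if $k=4$, and $m_0=0$ if $k\ge6$. This is the limiting value of $m$ at a random direction.

- $f_a$ is the density of $z_a$. The centered Gaussian densities of variance $1$ and $h^2$ are $\Phi$ and $\Phi_h$. Limits are taken as $P\to\infty$, and constants $C$ depend only on the weight law and on parameters held fixed.

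## 2. Spectral unmixing as a local search problem

### 2.1. Ascents of the NG measure

**Definition 1.** The NG measure with aperture $h\geq0$ is $\Gamma_h(a)=\|f_a*\Phi_h-\Phi\|_2^2$, with no convolution when $h=0$.

Thus $\Gamma_0$ is the measure of [1], and $\Gamma_h$ is the large-sample limit of its Parzen estimate with aperture $h$. Unless stated otherwise, we assume that $Ph^2\to\eta\in[0,\infty)$.

**Definition 2.** Let $0<\lambda\le1$. A *$\lambda$-ascent* from $a$ is a continuous path in $\mathbb S$ that starts at $a$ and along which $\Gamma_h\ge\lambda\Gamma_h(a)$. We denote by $p_\lambda$ the probability, for uniformly random $a$, that some $\lambda$-ascent from $a$ reaches an output whose correlation with some source is at least $1/2$ in absolute value.

Gradient flow follows a $1$-ascent. So does any method that picks ascent directions and stops each line search at or before the first local maximum. Taking $\lambda<1$ also allows the search to lose NG on the way. The path may even be chosen with knowledge of the sources.

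### 2.2. Reachability condition

We first describe the outputs in which no source dominates. Expansions of this type are classical in projection pursuit [13]. What matters here is the term in $v^2$ and the uniformity in $a$.

**Lemma 3.** *For every $n\geq1$ there are $b_n,C_n>0$ such that the following hold for all $P$ and all $a\in\mathbb S$ with $b=b(a)<b_n$.*

*(I) With $m=m(a)$,*
$$\Big\|f_a-\Phi-\frac{v^2}{2P}\Phi^{(4)}-(-1)^{k/2}\frac{cm}{P}\Phi^{(k)}\Big\|_2\le C_n\frac{b(1+m)}P .$$

*(II) There is a polynomial $\pi_a$ of degree at most $C_n$ with $\|f_a-\pi_a\Phi\|_2\le C_nb^n$.*

*(III) The map $a\mapsto f_a\in L^2$ is of class $C^n$. Its derivatives of orders $0,\dots,n$ along unit-speed great circles have norm at most $C_n$.*

**Proof.** See Appendix A.

By (I) and Plancherel's theorem, uniformly for $b(a)<b_1$,
$$\Big|P\sqrt{\Gamma_h(a)}-\sqrt{Q(m(a))}\Big|\le\big(Cb(a)+o(1)\big)\big(1+m(a)\big), \tag{3}$$
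where
$$Q(m)=\frac1{2\pi}\int\Big(cm\,\omega^k+\frac{v^2}2\omega^4-\frac\eta2\omega^2\Big)^2e^{-\omega^2}d\omega .$$
The $o(1)$ term is absent when $h=0$. In particular, $P^2\Gamma_h=Q(m)+o(1)$ uniformly wherever $m$ is bounded.

Put $I_j=\int\omega^je^{-\omega^2}d\omega$. The strictly convex quadratic $Q$ has its minimum at
$$m_*=\frac{\eta I_{k+2}-v^2I_{k+4}}{2cI_{2k}},\qquad\text{which for }k=4\text{ is}\quad m_*=\frac{2\eta/7-v^2}{2c}. \tag{4}$$
Let $m_\lambda$ be the unique real $m\le m_*$ with $\lambda Q(m)=Q(m_*)$. It equals $m_*$ if $\lambda=1$ or if $Q(m_*)=0$.

**Theorem 4.** *Assume (W) and $Ph^2\to\eta<\infty$, and fix $\lambda\in(0,1]$.*

*(I) If $m_\lambda>m_0$, then*
$$p_\lambda\le\exp\Big[-\big(\tfrac12+o(1)\big)(m_\lambda-m_0)^{2/k}P^{1-2/k}\Big]. \tag{5}$$
*Outside a set of starts whose probability obeys this bound, every output on every $\lambda$-ascent has correlation $O(P^{-1/k})$ with every source. The same holds if paths are replaced by sequences whose steps have length uniformly $o(P^{-1/k})$.*

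*(II) If $m_\lambda>m_0$ and $\lambda<1$, then (5) holds with equality.*

*(III) If $m_\lambda<m_0$ and $\lambda<1$, then $p_\lambda\to1$.*

*In (II) and (III), the paths may be required to end exactly at a source, up to sign.*

**Proof.** See Appendix B.

For uniform weights and $h=0$, $Q(m)$ is a multiple of $(10/3-m)^2$. Hence $m_\lambda=10/3$ for every $\lambda$, and we obtain our main example.

**Corollary 5.** *For uniform weights, the measure $\Gamma_0$ and every fixed $\lambda\in(0,1)$,*
$$p_1\le p_\lambda=\exp\big[-(1+o(1))\sqrt{P/12}\,\big].$$

Any search that follows $\lambda$-ascents therefore needs at least $\exp[(1-o(1))\sqrt{P/12}]$ uniformly random restarts to find one source with constant probability. The sources themselves have ample contrast: their NG stays bounded away from zero (Appendix B.3), while that of a trapped output is $O(P^{-2})$.

### 2.3. Further examples

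*(a) Weights with nonzero excess kurtosis $\kappa=24c$.* For $h=0$ we have $m_\lambda=-12v^2/\kappa$. The barrier condition $m_\lambda>3$ becomes
$$-4v^2<\kappa<0. \tag{6}$$
For Beta$(\alpha,\alpha)$ weights it holds when $1\le\alpha<3/2$, and part (III) applies when $\alpha>3/2$.

*(b) Nearly exponential lower bounds.* Fix an even $k\ge4$. Give $\xi_i$ the density $\Phi\mathbf 1_{[-R,R]}+q\mathbf 1_{[-1,1]}$, where $q$ is an even polynomial of degree at most $k$, and put $v=1/R$. The linear map from $q$ to its moments of orders $0,2,\dots,k$ on $[-1,1]$ is invertible. For large $R$, we can therefore choose $q$ with $|q|<\Phi(1)$ on $[-1,1]$ so that the moments of $\xi_i$ below order $k$ are Gaussian and $c$ has any prescribed, sufficiently small value.

Taking $c<0$ and $h=0$ gives $m_*>0=m_0$ for every $k\ge6$. Hence, for each $\delta>0$, some fixed weight law has $p_1\le\exp(-P^{1-\delta})$ for all large $P$.

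## 3. Other measures and false local maxima

### 3.1. Changing the measure of non-Gaussianity

The barrier does not depend on the choice of the $L^2$ distance. Let $D(z)=\int f_z\log(f_z/\Phi)$ be the negentropy of a standardized variable, and let $\Delta_G(z)=E[G(z)]-\int G\Phi$. Consider any functional $J$ such that
$$C^{-1}|\Delta_G(z)|^{\gamma}\le J(z)\le C\,D(z)^{\gamma/2} \tag{7}$$
for some $\gamma>0$ and some fixed $G$ with $|G(z)|\le C(1+z^4)$ and $\int G\Phi^{(4)}\ne0$. No smoothness of $J$ is required.

**Theorem 6.** *Assume (W) and (6), and put $m_*=12v^2/|\kappa|$. In Definition 2, replace $\Gamma_h$ by a functional satisfying (7), or by the squared excess kurtosis. Then, for every fixed $\lambda\in(0,1]$,*
$$p_\lambda\le\exp\big[-(\tfrac12+o(1))\sqrt{(m_*-3)P}\,\big].$$

**Proof.** See Appendix C.

The total variation, Kolmogorov and Hellinger distances to the Gaussian are at most $C\sqrt D$. Talagrand's inequality [14] gives $W_1\le W_2\le\sqrt{2D}$ for the Wasserstein distances. With $G=e^{-z^2/2}$, these five distances and $D$ itself satisfy (7).

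So do the FastICA indices $\Delta_G^2$ for $G=e^{-z^2/2}$ and $G=\log\cosh z$. Both functions are Lipschitz, and $\int G\Phi^{(4)}=\int G''\Phi''$ is positive for the first and negative for the second.

### 3.2. False local maxima

False local maxima were observed in [1], especially with few pixels. With many endmembers, exponentially many of them exist even with unlimited data.

**Theorem 7.** *Take uniform weights and fix $\delta>0$. For all large $P$, and every $B\subset\{1,\dots,P\}$ with $1/3+\delta\le|B|/P\le2/3-\delta$, the standardized sum $\sum_{i\in B}s_i$ is a strict local maximum of $\Gamma_0$. In particular, $\Gamma_0$ has at least $(1-o(1))2^{P-1}$ false local maxima, counted up to sign.*

**Proof.** See Appendix C.

## 4. Consequences for the implementation of MaxNG

### 4.1. A finite number of pixels

In practice, the data are centered and whitened with sample moments, and the output density is estimated with Gaussian Parzen windows. The aperture suggested in [1] for $N$ pixels is $h=1.06N^{-1/5}$.

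**Theorem 8.** *Take uniform weights, $N\ge P^5$ independent pixels and this aperture, and fix $\lambda\in(0,1]$. With probability tending to one over the pixels, the empirical NG measure satisfies $p_\lambda\le\exp[-(1+o(1))\sqrt{P/12}]$, for starts that are uniform in the empirically whitened coordinates.*

**Proof.** See Appendix D.

### 4.2. Choice of the aperture

For uniform weights, (4) gives $m_*=10/3-20\eta/7$. Theorem 4 thus has a threshold at $Ph^2\to7/60$. Below it, $p_1$ is exponentially small in $\sqrt P$. For finite $\eta$ above it, $p_\lambda\to1$ for every $\lambda<1$. The bias of the Parzen estimate can therefore remove this barrier. However, the same bias creates a barrier for other weights.

**Theorem 9.** *There are a weight law satisfying (W) and a constant $\theta>0$ with the following property. For every sequence of apertures $h_P\in[0,1]$ and every sufficiently large $P$, the bound $p_1\le e^{-\theta\sqrt P}$ holds either for this law or for uniform weights.*

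**Proof.** See Appendix D.

### 4.3. Random downhill moves

Consider simulated annealing from a uniformly random start. At step $n$, a move $a\to a'$ is drawn from a kernel that is reversible for the uniform measure. It is accepted with probability $\min\{1,e^{\beta_n(\Gamma_h(a')-\Gamma_h(a))}\}$. The schedule $0\le\beta_1\le\beta_2\le\cdots$ is deterministic and may depend on $P$.

**Theorem 10.** *Assume (W), $Ph^2\to\eta<\infty$ and $m_*>m_0$, and let the moves have length uniformly $o(P^{-1/k})$. Fix $0<\theta<\frac12(m_*-m_0)^{2/k}$. For every schedule, with probability tending to one, the first $\exp(\theta P^{1-2/k})$ outputs all have correlation $O(P^{-1/k})$ with every source.*

**Proof.** See Appendix D.

## 5. Conclusion and discussion

Linear conditional expectations make the sources stationary points of the NG measure, but they do not make the sources reachable. On the test model of [1], an ascent from a random start can reach a source only with probability $\exp[-(1+o(1))\sqrt{P/12}]$, even when it may lose most of its NG. The cause is the normalization (1), although the correlations it creates vanish as $P$ grows.

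The results have definite limits. They are asymptotic, and do not contradict the experiments of [1], where $P\le9$. They use the symmetry of the weights, so they do not cover Dirichlet abundances. Parts (II) and (III) of Theorem 4 prove that suitable paths exist, not that gradient ascent follows them. Finally, we have not analyzed long-step fixed-point iterations, which may jump over the shell, nor data-dependent starts, nor the deflation step of [1], which alters the data between runs.

## Appendix A. Proof of Lemma 3

Throughout, $b$ is small. Since $b\ge P^{-1/2}$, this forces $P$ to be large.

### A.1. The output as a ratio

Put $X=\sum a_i\xi_i$, $T=P^{-1/2}\sum\xi_i$ and $\varepsilon=v/\sqrt P\le b$. By (1),
$$z_a=\frac X{\rho(T)},\qquad \rho(t)=\tau(1+\varepsilon t),\qquad\tau^2=E\Big[\frac{X^2}{(1+\varepsilon T)^2}\Big],$$
where $\tau=P\sigma/v$ does not depend on $a$.

Almost surely, $|\varepsilon T|<1$ and $|X/(1+\varepsilon T)|\le P/v$. By Hoeffding's inequality, each moment of $X$ and $T$ is bounded uniformly, and $\Pr[|\varepsilon T|>1/2]\le2e^{-P/8}$. Expand $(1+\varepsilon T)^{-2}$ outside this event, and use $E[X^2T]=0$ and $E[X^2T^2]=1+O(1/P)$. This gives
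$$\tau=1+\tfrac32\varepsilon^2+O(\varepsilon^3). \tag{8}$$
The same facts show, for all $a\in\mathbb S$, that $|z_a|\le CP$ and $E[z_a^4]\le C$, and that $z_a-X\to0$ in probability, uniformly in $a$.

If $p$ is the joint density of $(X,T)$, then $f_a=\mathcal Lp$, where
$$(\mathcal Lq)(z)=\int_{|t|<1/\varepsilon}\rho(t)\,q(\rho(t)z,t)\,dt .$$
Here $0<\rho\le3$, so Minkowski's inequality gives $\|\mathcal Lq\|_2\le\sqrt3\int\|q(\cdot,t)\|_2\,dt$. Splitting at $|t|=K$ and using the Cauchy–Schwarz inequality, we obtain
$$\|\mathcal Lq\|_2\le CK^{1/2}\|q\|_2+CK^{1/2-j}\|t^jq\|_2\qquad(K\ge1,\ j\ge1). \tag{9}$$

### A.2. Decay of the characteristic function

The Fourier transform of $p$ is $\psi(\omega,\zeta)=\prod_i\chi(u_i)$, with $u_i=\omega a_i+\zeta/\sqrt P$. Put $r^2=\omega^2+\zeta^2$. Then $\sum u_i^2=r^2$ and $u_i^2\le2b^2r^2$.

There is $\alpha>0$ with $\chi(u)^2\le(1+\alpha u^2)^{-1}$ for all $u$. Near zero this follows from (2). For large $u$ it follows from $|\chi(u)|\le C/|u|$, a consequence of bounded variation. In between it follows from $|\chi|<1$. By concavity,
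$$\log(1+\alpha u_i^2)\ge\frac{u_i^2}{2b^2r^2}\log(1+2\alpha b^2r^2).$$
Suppose $b^2\le1/(8n)$, and let $I$ be any set of at most $n$ indices. Then $\sum_{i\notin I}u_i^2\ge r^2/2$, and hence
$$\prod_{i\notin I}|\chi(u_i)|\le(1+2\alpha b^2r^2)^{-1/(8b^2)}\le\Big(1+\frac{\alpha r^2}{4n}\Big)^{-n}. \tag{10}$$
In particular, $p$ is uniformly bounded, so $\|t^jp\|_2^2\le CE[T^{2j}]\le C_j$. Also, for any prescribed $j$, the $L^2$ norm of $\psi$ on $r>b^{-1/4}$ is $O(b^j)$ once $b$ is small enough.

### A.3. Proof of (I)

Put $S=\sum a_i^k=m/P$, so that $\max(b^k,P^{1-k/2})\le S\le b^{k-2}$. By Hölder's inequality,
$$\sum_iu_i^k=\sum_{l=0}^ke_l\,\omega^{k-l}\zeta^l,\qquad e_0=S,\quad|e_l|\le CS .$$
For $r\le b^{-1/4}$, every $u_i$ is small and $\sum u_i^k\le Cb$. Thus (2) gives
$$\psi=e^{-r^2/2}\Big[1+c\sum_iu_i^k+O\big(b^2S(1+r)^{2k}\big)\Big].$$
Together with the tail estimate in A.2, this yields
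$$p(x,t)=\Phi(x)\Phi(t)+(-1)^{k/2}c\sum_{l=0}^ke_l\Phi^{(k-l)}(x)\Phi^{(l)}(t)+R(x,t), \tag{11}$$
where $\|R\|_2\le Cb^2S$ and $\|t^jR\|_2\le C_j$. Taking $K=b^{-2}$ and $j=k+1$ in (9) gives $\|\mathcal LR\|_2\le CbS$.

If $q$ is a polynomial times $\Phi$, the map $\rho\mapsto\rho q(\rho\,\cdot)\in L^2$ is smooth and has norm $\rho^{1/2}\|q\|_2$. Its Taylor expansion at $1$, with remainder $O(|\rho-1|^j)$, is therefore valid on all of $(0,3]$. After expanding, we may extend the $t$-integral in $\mathcal L$ to the whole line, with an error smaller than any power of $\varepsilon$.

In the sum in (11), replacing $\rho$ by $1$ costs $O(\varepsilon S)$. The terms with $l\ge1$ then integrate to zero in $t$, leaving $(-1)^{k/2}cS\Phi^{(k)}$.

For the first term of (11), we use
$$\rho\Phi(\rho z)=\Phi(z)\Big[1+(\rho-1)(1-z^2)+\tfrac12(\rho-1)^2(z^4-3z^2)\Big]+O_{L^2}(|\rho-1|^3).$$
By (8), the averages of $\rho-1$ and $(\rho-1)^2$ against $\Phi(t)$ are $\frac32\varepsilon^2+O(\varepsilon^3)$ and $\varepsilon^2+O(\varepsilon^3)$. This term therefore contributes
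$$\Phi+\tfrac12\varepsilon^2(z^4-6z^2+3)\Phi+O(\varepsilon^3)=\Phi+\frac{v^2}{2P}\Phi^{(4)}+O(b/P).$$
Adding the three contributions proves (I).

### A.4. Proof of (II) and (III)

For $r\le b^{-1/4}$ we have $|\log\psi+r^2/2|\le Cb$ and $\sum|u_i|^{n+3}\le Cb^{n+1}r^{n+3}$. Expand $\log\chi$ to degree $n+2$, and then expand $\exp(\log\psi+r^2/2)$ to degree $n$. With A.2, this writes $\psi$ as $e^{-r^2/2}$ times a polynomial of bounded degree and bounded coefficients, up to $O(b^{n+1})$ in $L^2$.

By (9), with $K=b^{-2}$ and $j$ large, the error contributes $O(b^n)$ to $f_a$. Expanding the remaining terms to order $n$ in $\rho-1$ gives a polynomial of bounded degree times $\Phi$, with error $O(\varepsilon^n)$. This proves (II).

For (III), differentiate $\prod\chi(u_i)$, as a function on $\mathbb R^P$, along $j$ unit vectors. The result is a sum over partitions of the $j$ derivatives into blocks, with the blocks assigned to distinct indices. Summed over its index, a block of size one contributes at most $r$, by $|\chi'(u)|\le|u|$ and the Cauchy–Schwarz inequality. A larger block contributes at most $C$. The undifferentiated factors obey (10), whose exponent is as large as we wish for small $b$.

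By the chain rule, the derivatives in $a$ of $\psi$ and $\partial_\zeta\psi$, up to order $n$, are therefore bounded by $C(1+r)^{-2}$. Dominated convergence, Plancherel's theorem and (9) with $K=j=1$ give (III), because $\mathcal L$ does not depend on $a$. ∎

## Appendix B. Proof of Theorem 4

### B.1. Random directions

The next estimate is of a known type, in which one large coordinate causes the deviation [15,16]. We include a proof for our sphere.

**Lemma 11.** *For uniform $a\in\mathbb S$, $m(a)\to m_0$ in probability. For each $y>m_0$,*
$$\log\Pr[m(a)\ge y]\sim-\tfrac12(y-m_0)^{2/k}P^{1-2/k}.$$

**Proof.** Let $g$ be a standard Gaussian vector with coordinate mean $\bar g$. Put $g'=g-\bar g\mathbf 1$ and $\nu=P^{1/2-1/k}$. We may take $a=g'/\|g'\|_2$, so that
$$m(a)^{1/k}=\frac{\|g'\|_k}{\nu}\cdot\frac{\sqrt P}{\|g'\|_2}.$$
Fix $\delta>0$. The second factor is within $\delta$ of one except with probability $e^{-\Omega(P)}$. Also $\|\bar g\mathbf 1\|_k\le\delta\nu$ except with probability at most $2e^{-\delta^2\nu^4/2}$. Both probabilities are negligible at the exponential scale $\nu^2$. It is thus enough to treat $W=\nu^{-k}\sum g_i^k$, whose mean tends to $m_0$ and whose variance tends to zero.

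For the lower bound, require $g_1^k\ge(y-m_0+\delta)\nu^k$. Independently, the other terms contribute at least $m_0-\delta$ to $W$ with probability tending to one.

For the upper bound, Hoeffding's inequality shows that the terms with $|g_i|\le\log P$ contribute at most $m_0+\delta$, except with probability $\exp[-\Omega(P/\log^{2k}P)]$. The other terms contribute at most $(V/\nu^2)^{k/2}$, where $V=\sum g_i^2\mathbf 1_{|g_i|>\log P}$. For each $0<\theta<1/2$ we have $E[e^{\theta V}]\to1$. By Markov's inequality, they contribute at least $y-m_0-\delta$ with probability at most $2\exp[-\theta(y-m_0-\delta)^{2/k}\nu^2]$. Now let $\delta\to0$ and $\theta\to1/2$. ∎

### B.2. Proof of (I)

Fix $0<\delta<m_\lambda-m_0$ and suppose $m(a)\le m_\lambda-\delta$. Then
$$\lambda Q(m(a))\ge\lambda Q(m_\lambda-\delta)>Q(m_*).$$
By (3), for large $P$, we have $\Gamma_h<\lambda\Gamma_h(a)$ throughout a band $|m-m_*|\le\delta'$, where $\delta'>0$ does not depend on $a$ or $P$.

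A $\lambda$-ascent from $a$ cannot cross this band. Neither can a sequence with steps $o(P^{-1/k})$, because $m^{1/k}$ is $P^{1/k}$-Lipschitz. The search therefore stays in $\{m<m_*\}$, where $b\le(m_*/P)^{1/k}$. Apply Lemma 11 and let $\delta\to0$.

### B.3. Proof of (II) and (III)

We first show that, for each fixed $b'>0$, $\Gamma_h$ is bounded away from zero on $\{b\ge b'\}$ for large $P$. By (2), for $\omega$ in a fixed small interval around zero,
$$\Big|\log E[e^{i\omega X}]+\omega^2/2\Big|\ge\tfrac12|c|\,\omega^k\sum_i a_i^k\ge\tfrac12|c|(b'\omega)^k .$$
Since $z_a-X\to0$ in probability uniformly, and $h\to0$, the claim follows from Plancherel's theorem.

Now fix $\lambda<1$, $\delta>0$ and $K>\max(0,m_\lambda+\delta)$, and consider starts with $m_\lambda+\delta\le m(a)\le K$. For each $y$ in this range, $\min_{y'\ge y}Q(y')>\lambda Q(y)$. If $y\le m_*$, this follows from the definition of $m_\lambda$. If $y>m_*$, the minimum is $Q(y)>0$. By compactness, there is $\delta'>0$ such that
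$$\min_{y'\ge y-\delta'}Q(y')\ge\lambda Q(y)+\delta'\qquad(m_\lambda+\delta\le y\le K). \tag{12}$$

For large $P$, it follows that every $a'\in\mathbb S$ satisfies
$$m(a')\ge m(a)-\delta'\ \Longrightarrow\ \Gamma_h(a')\ge\lambda\Gamma_h(a). \tag{13}$$
To check this, choose $b'$ small and then $K'$ large, and note that $P^2\Gamma_h(a)$ is bounded. There are three cases.

- If $m(a')\le K'$, use (3) and (12).
- If $m(a')>K'$ and $b(a')<b'$, then (3) gives $P\sqrt{\Gamma_h(a')}\ge m(a')/C\ge K'/C$.
- If $b(a')\ge b'$, use the claim above.

It remains to find a path on which $m$ hardly decreases. Let $u\in\mathbb S$ be the direction of $s_1$. Changing the sign of $a$ if necessary, write $a=t_0u+\sqrt{1-t_0^2}\,d$, where $d\in\mathbb S$, $d_1=0$ and $0\le t_0=O(P^{-1/k})$. Put $a(t)=tu+\sqrt{1-t^2}\,d$ for $t_0\le t\le1$. The vector $u$ is within $O(P^{1/k-1})$ of the first coordinate vector in $\ell^k$ norm. Hence, uniformly in $t$,
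$$m(a(t))^{1/k}=\big[Pt^k+(1-t^2)^{k/2}m(d)\big]^{1/k}+o(1).$$
Taking $t=t_0$ shows that $m(d)$ is bounded. For each $t\geq t_0$, either $Pt^k\ge K+1$ or $t=O(P^{-1/k})$. In both cases $m(a(t))\ge m(a)-o(1)$. By (13), the path is a $\lambda$-ascent, and it ends at a source.

Thus $p_\lambda\ge\Pr[m_\lambda+\delta\le m(a)\le K]$ for large $P$. Take $K=\max(m_\lambda,m_0)+1$. Lemma 11 gives (III) for small $\delta$, and gives (II) as $\delta\to0$. ∎

## Appendix C. Proofs of Theorems 6 and 7

### C.1. Proof of Theorem 6

On $\{m\le m_*\}$ we have $b\le CP^{-1/4}$. Combine Lemma 3(I) with Lemma 3(II) for $n=40$. Since all norms on polynomials of bounded degree are equivalent,
$$f_a=\Phi+\frac{|c|(m_*-m)}P\Phi^{(4)}+P^{-5/4}\tilde\pi_a\Phi+R,\qquad\|R\|_2\le CP^{-10}, \tag{14}$$
where $\tilde\pi_a$ has bounded degree and bounded coefficients. The density $f_a$ is supported in $|z|\le CP$, and on that interval $\int|GR|\le CP^{9/2-10}$. Therefore
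$$\Delta_G(z_a)=\frac{|c|(m_*-m)}P\int G\Phi^{(4)}+O(P^{-5/4}). \tag{15}$$

Now let $m(a)=m_*$, and write $D=\int[f_a\log(f_a/\Phi)-f_a+\Phi]$. Where $\Phi\ge P^{-5}$, the integrand is at most $(f_a-\Phi)^2/\Phi$, whose integral is $O(P^{-5/2})$ by (14). Where $\Phi<P^{-5}$, the integrand is at most $f_a^2+z^2f_a/2+\Phi$, whose integral is $O(P^{-4})$ by (14) and the support bound. Hence $D=O(P^{-5/2})$.

By (7) and (15), $J=O(P^{-5\gamma/4})$ on $\{m=m_*\}$, while $J\ge P^{-\gamma}/C_\delta$ on $\{m\le m_*-\delta\}$. For the squared kurtosis, both bounds follow from (15) with $G=z^4$ and $\gamma=2$. For large $P$, no $\lambda$-ascent from the second set meets the first. Apply Lemma 11 and let $\delta\to0$. ∎

### C.2. Proof of Theorem 7

Put $y=|B|/P$. The direction $a$ of the partial sum has entries $\sqrt{(1-y)/(yP)}$ on $B$ and $-\sqrt{y/((1-y)P)}$ elsewhere. Thus
$$m(a)=\frac1{y(1-y)}-3\le\frac32<\frac{10}3,$$
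so $Q'(m(a))$ is negative and bounded away from zero.

By Lemma 3(III), $\Gamma_0$ is of class $C^2$ near $a$. The tangent space is $V_B\oplus V_{B^c}$, where $V_B$ consists of the zero-sum vectors supported on $B$. Permutations within $B$ and within $B^c$ fix $a$ and preserve $\Gamma_0$. Hence the gradient vanishes, and the Hessian is a scalar on each summand, with no cross term.

To find the sign on $V_B$, choose a unit $d\in V_B$ with entries $O(P^{-1/2})$, and put $a(t)=a\cos t+d\sin t$. On this whole circle, $b=O(P^{-1/2})$. The periodic function
$$R(t)=P^2\Gamma_0(a(t))-Q(m(a(t)))$$
satisfies $\|R\|_\infty\le CP^{-1/2}$ by (3), and $\|R^{(20)}\|_\infty\le CP^2$ by Lemma 3(III). The Landau–Kolmogorov inequality on the line states that $\|R''\|_\infty\le C_n\|R\|_\infty^{1-2/n}\|R^{(n)}\|_\infty^{2/n}$. With $n=20$, it gives $R''(0)=O(P^{-1/4})$.

At $t=0$, the first derivative of $m(a(t))$ vanishes and the second equals $12P\sum a_i^2d_i^2-4m(a)$. Consequently,
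$$P^2\frac{d^2}{dt^2}\Gamma_0(a(t))\Big|_{t=0}=Q'(m(a))\,\frac{4(2-3y)}{y(1-y)}+O(P^{-1/4}).$$
This is negative for large $P$, because $y\le2/3-\delta$. The same argument applies to $V_{B^c}$, because $1-y\le2/3-\delta$. The Hessian is therefore negative definite.

By the law of large numbers, $(1-o(1))2^P$ sets $B$ qualify when $\delta<1/6$. Only complementary sets give the same output up to sign. ∎

## Appendix D. Proofs of Theorems 8–10

### D.1. Proof of Theorem 8

The vector $\mathbf y=(\mathbf s-\mathbf 1/P)/\sigma$ is isotropic in $\mathcal H$. By A.1, $\|\mathbf y\|\le CP$ and $E\|\mathbf y\|^4\le CP^2$. By Chebyshev's inequality, its sample mean $\bar{\mathbf y}$ and sample covariance $\hat\Sigma$ satisfy $\|\bar{\mathbf y}\|+\|\hat\Sigma-I\|\le P^{-5/4}$ with probability tending to one.

Let $F$ and $F_N$ be the true and empirical characteristic functions of $\mathbf y$. Both are $CP$-Lipschitz. The ball of radius $2N$ in $\mathcal H$ has an $N^{-2}$-net with at most $(CN^3)^P$ points. Hoeffding's inequality and a union bound give $|F_N-F|\le C\sqrt{P\log N/N}$ on this ball, with probability tending to one. Fix a sample with both properties.

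Put $\hat\sigma^2=a^T\hat\Sigma a$. The Parzen estimate for the empirically standardized output in direction $a$ has Fourier transform
$$e^{-h^2\omega^2/2}\,e^{-i\omega a^T\bar{\mathbf y}/\hat\sigma}\,F_N(\omega a/\hat\sigma).$$
Replacing $F_N$ by $F$ changes this by $O(\sqrt{P\log N/(Nh)})=o(1/P)$ in $L^2$. Here the Gaussian factor makes the frequencies $|\omega|>N$ negligible.

On $\{m\le4\}$, Lemma 3(I) writes $F(\omega a)$ as $e^{-\omega^2/2}$ times a quartic with bounded coefficients, up to $O(P^{-5/4})$ in $L^2$. Since $h^2=O(P^{-2})$, setting $\bar{\mathbf y}=0$, $\hat\sigma=1$ and $h=0$ costs a further $O(P^{-5/4})$. The empirical measure is thus $(Q(m)+o(1))/P^2$ uniformly on this set, with $\eta=0$.

A uniform start in the empirically whitened coordinates is $a=\hat\Sigma^{-1/2}d/\|\hat\Sigma^{-1/2}d\|$, with $d$ uniform on $\mathbb S$. Then $\|a-d\|=O(P^{-5/4})$, so $m(a)^{1/4}=m(d)^{1/4}+o(1)$. The argument of B.2 now applies. ∎

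### D.2. Proof of Theorem 9

By Section 2.3(b), choose a law with $k=4$, $c>0$ and $\eta_0=7(v^2/2+3c)<7/60$. It suffices to find one $\theta$ that works along every subsequence on which $Ph^2$ has a limit $\eta\in[0,\infty]$.

If $\eta<\infty$, then by (4) the value of $m_*-3$ is $(\eta-\eta_0)/(7c)$ for this law, and $\frac{20}7(\frac7{60}-\eta)$ for uniform weights. The larger of the two is bounded below by a positive constant independent of $\eta$. Theorem 4(I) applies.

If $\eta=\infty$, use the new law. Since $\|\Phi*\Phi_h-\Phi\|_2\le Ch^2$, Lemma 3(I) gives, uniformly on $\{m\le5\}$,
$$\Gamma_h(a)=\|\Phi*\Phi_h-\Phi\|_2^2-\frac{v^2+2c\,m(a)}{2\pi P}\int\big(1-e^{-h^2\omega^2/2}\big)\,\omega^4e^{-(2+h^2)\omega^2/2}d\omega+o(h^2/P).$$
The integral is at least $h^2/C$ for $h\le1$. For large $P$, every value of $\Gamma_h$ on $\{m=5\}$ is therefore smaller than every value on $\{m\le4\}$. Thus $p_1\le\Pr[m>4]$, and Lemma 11 applies. ∎

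### D.3. Proof of Theorem 10

We use a bottleneck argument of the kind found in [17,18]. Choose $m_0<y_1<y_2<y_3<m_*$ with $\frac12(y_1-m_0)^{2/k}>\theta$. Put $\ell=Q(y_2)/P^2$ and
$$U=\{m<m_*,\ \Gamma_h\ge\ell\},\qquad V=\{m<m_*,\ \Gamma_h<\ell\}.$$
By (3), for large $P$, we have $\{m\le y_1\}\subset U\subset\{m\le y_3\}$. A move from $U$ therefore lands in $U\cup V$, and $V\subset\{m>y_1\}$.

Let $\mu_n$ be the measure with density $e^{\beta_n(\Gamma_h-\ell)}$ with respect to the uniform probability. It is invariant under step $n$. On $U$, these densities are at least one and are nondecreasing in $n$. By induction, the law of the chain after step $n$, restricted to the event that all earlier points lie in $U$, is dominated by $\mu_n$.

The probability of first leaving $U$ at step $n$ is thus at most $\mu_n(V)\le\Pr[m>y_1]$, where $\Pr$ refers to a uniform direction. The probability of starting outside $U$ obeys the same bound. A union bound over the steps and Lemma 11 complete the proof. ∎
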